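# When Do Persistent-Homology Descriptors Determine the Data? Reconstruction Thresholds for Thin-Shell Samples and Subsampled Generic Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent homology (PH) discards coordinates and record identities, which makes it an appealing summary for clients that cannot share their data. We ask when Vietoris–Rips summaries, released at full resolution, nevertheless determine all $n$ records in $\mathbb R^d$ up to an isometry. We prove two threshold theorems.

The first concerns independent records from a rotation-invariant thin-shell law, such as the uniform law on a ball, with $\log^3 n=o(d)$. With high probability, the Betti curves of degrees $0$ and $1$ determine the whole sample once $n\ge Cd^2$. For $n=o(d^2)$, even the persistence diagrams of these degrees determine no positive fraction of it. For diagrams up to any fixed degree $\ell\ge2$, with rational coefficients, the threshold has exact order $d^{1+1/\ell}/(\log d)^{1/\ell}$.

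The second theorem assumes no distribution. For every generic dataset in a fixed dimension $d\ge2$, average the degree-$0$ Betti curve over $R$ random subsamples of size $2\le m=o(n)$. This single curve determines the dataset at the sharp threshold $R\sim(n/m)\log n$, which is also the threshold for every record to be drawn at least once.

Both reconstructions are stable under sufficiently fine discretisation. They are uniqueness results and give no efficient attack. They do not cover coarse descriptors or a separate normalisation of each subsample.

## 1 Introduction

In topology-guided federated learning, each client sends the server a PH summary of its features, and the server groups clients with similar summaries. In pTopoFL (Vomo-Donfack et al., 2026), the summary consists mainly of Betti curves in degrees $0$ and $1$, averaged over random subsamples. Its authors show that this descriptor leaks properties of a client's population, and that noise calibrated to its worst-case sensitivity makes it useless. This raises the question of what an un-noised summary discloses about *individual records*.

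The same question is the inverse problem of topological data analysis: how much does PH forget about a point cloud? Different clouds can have identical diagrams. Beers et al. (2024) proved that a generic cloud is determined by its diagrams *if* a certain graph of critical edges is globally rigid. To our knowledge it was not known whether random data ever satisfy this condition with high probability. We show that they do, and we locate the transition in two settings.

**Why reconstruction is possible.** Every jump of a Vietoris–Rips Betti curve occurs at the distance between two records. A curve is therefore a list of distances with the record names removed. When the corresponding pairs form a sufficiently rigid graph, only one cloud fits the list. The difficulty is that the data themselves select these pairs, through a homological rule that creates dependence between edges and is not monotone in the sample.

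**Scope with respect to privacy.** Our theorems concern exact or finely discretised curves and diagrams. They do not assert that the $46$ numbers sent by pTopoFL can be inverted. They show that, in the stated regimes, passing to homology and averaging over subsamples lose no information beyond the position of the cloud. Any protection must then come from coarse resolution, noise, other processing, or computational hardness.

**Contributions.**

1. **The order of the reconstruction threshold in every fixed degree** (Theorem 2), for thin-shell samples with $\log^3n=o(d)$.
   - In degrees $0$ and $1$ the threshold is $n\asymp d^2$, and Betti curves suffice.
   - For rational diagrams up to degree $\ell\ge2$ it is $n\asymp d^{1+1/\ell}/(\log d)^{1/\ell}$.
   - Above a constant multiple of the threshold, every record is determined. At any smaller order, no positive fraction is.
2. **A sharp, distribution-free threshold for subsample averaging** (Theorem 3). It uses degree $0$ only, and holds for every generic dataset in fixed dimension $d\ge2$ when $2\le m=o(n)$.
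3. **Two robustness statements.** Theorem 3 survives one min–max normalisation of the whole dataset (Proposition 4). On a sufficiently fine grid, the reconstruction error is at most linear in the mesh, with a data-dependent constant (Corollary 5).

## 2 Background

### 2.1 Persistent homology

The Vietoris–Rips complex of a finite cloud $X\subset\mathbb R^d$ at scale $t$ is the clique complex of the pairs at distance at most $t$. Its $j$-th Betti number, as a function of $t$, is the Betti curve $\beta_j$. The diagram $\mathrm{Dgm}_j$ lists the birth and death scales in degree $j$, omitting intervals of length zero. Coefficients are rational unless stated otherwise.

We use Garland's criterion (Garland, 1973; Ballmann & Świątkowski, 1997), in the form applied by Kahle (2014).

- **(G)** Let $\mathcal K$ be a finite pure complex of dimension $D\ge2$. Suppose that the link of every $(D-2)$-face is a connected graph whose normalised adjacency matrix has second largest eigenvalue below $1/D$. Then $H_{D-1}(\mathcal K;\mathbb Q)=0$.

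### 2.2 Graph rigidity

A cloud is *generic* if its coordinates are algebraically independent over $\mathbb Q$. A sample from a density is generic almost surely, and the distances of a generic cloud are distinct.

An *infinitesimal motion* of a graph with vertices placed at $x_u\in\mathbb R^D$ is a family of vectors $v_u$ with $\langle v_u-v_{u'},x_u-x_{u'}\rangle=0$ on every edge $uu'$. A graph with more than $D$ vertices is *rigid* in $\mathbb R^D$ if, at a generic placement, these motions form a space of dimension $\binom{D+1}2$. It is *globally rigid* if its labelled edge lengths determine a generic placement up to isometry. Globally rigid graphs are rigid. We use four known results.

- **(R1)** A graph is rigid in $\mathbb R^D$ if, at some placement, every infinitesimal motion comes from an infinitesimal isometry of $\mathbb R^D$. The placement need not be injective, since the rank of the constraints is largest at generic placements (Asimow & Roth, 1978).
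- **(R2)** A graph that is rigid in $\mathbb R^{d+1}$ is globally rigid in $\mathbb R^d$ (Jordán, 2017).
- **(R3)** Every $d(d+1)$-vertex-connected graph is globally rigid in $\mathbb R^d$ (Villányi, 2025, Theorem 1.2).
- **(R4)** Let $d\ge2$, let $X$ be a generic cloud of $n\ge d+2$ points, and let $G$ be a globally rigid graph on $X$. Suppose that a graph $H$ on $n$ vertices has the same list of edge lengths at an arbitrary placement $X'$ in $\mathbb R^d$. Then, after a relabelling that respects this list, $H=G$ and $X'$ is congruent to $X$ (Gortler et al., 2019, Theorem 1.5).

## 3 The reconstruction framework

**Releases and threat model.** A client holds a cloud $X$ of $n$ records in $\mathbb R^d$. It releases one of the following.

- *One-shot release:* diagrams or Betti curves of $X$, up to a fixed degree $\ell$.
- *Averaged release:* the curve $\bar\beta_0=\frac1R\sum_{r=1}^R\beta_0(S_r;\cdot)$, where $S_1,\dots,S_R$ are independent uniform $m$-element subsets of $X$.

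The server knows $n$ and $d$ and has unlimited computing power. It sees neither the subsets nor the records responsible for a given feature.

A release **determines** $X$ if every $n$-point cloud in $\mathbb R^d$ that can produce it is congruent to $X$. The competing cloud need not be generic and may use different subsets. A release **exposes** $Y\subseteq X$ if every such cloud contains a congruent copy of $Y$. When a generic $X$ is determined, knowledge of any $d+1$ records fixes the isometry and hence all the other records.

The following proposition reduces identification to rigidity. Its case $h=0$ is the use of (R4) made by Beers et al. (2024).

**Proposition 1 (Identification from unlabelled lengths).** *Let $d\ge2$, let $X$ be similar to a generic cloud of $n\ge d+2$ points, and let $G$ be a globally rigid graph on $X$. There are $C_X,h_X>0$ with the following property. If $0\le h\le h_X$ and every edge length of $G$ is within $h$ of a distance of an $n$-point cloud $X'\subset\mathbb R^d$, then, after a relabelling and an isometry, $\max_i\|x_i'-x_i\|\le C_Xh$.*

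*Proof.* Applying one similarity to both clouds, assume that $X$ is generic. For small $h$, distinct edges of $G$ are matched to distinct pairs of $X'$, which form a graph $H$. The case $h=0$ is (R4).

Suppose that the claim fails. Then there are $h_t\downarrow0$ and admissible clouds $X'_t$ whose distance from the congruence class of $X$, divided by $h_t$, tends to infinity. Pass to a subsequence on which $H$ and the matching are constant. Translate the components of $H$ separately to keep the placements bounded, and extract a limit.

By (R4), $H=G$ and the limit is congruent to $X$. In particular $H$ is connected, so only one translation was used. Since $G$ is rigid, its edge-length map is an immersion at $X$ modulo isometries. The distance is therefore $O(h_t)$, a contradiction. ∎

## 4 Theory

The proofs for this section are given in Appendix A. "With high probability" means with probability tending to $1$.

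### 4.1 Setting

Only Theorem 2 uses a model for the records.

**Assumption 1 (Thin-shell records).** We let $n,d\to\infty$ with $\log^3n=o(d)$. The records are independent copies of $\rho U$, where $U$ is uniform on the unit sphere of $\mathbb R^d$, and $\rho>0$ is independent of $U$ and has a density. For some $\delta=o\big((d\log n)^{-1/2}\big)$,
$$\Pr(|\rho-1|>\delta)=o(1/n).$$

The uniform law on the unit ball qualifies with $\delta=2\log n/d$, because $\Pr(\rho<1-\delta)\le e^{-d\delta}$.

**Notation.** The *critical dimension* in degree $\ell$ is
$$D_1(n)=\sqrt n,\qquad D_\ell(n)=\big(n^\ell\log n\big)^{1/(\ell+1)}\quad(\ell\ge2).$$

### 4.2 When does one release determine the sample?

**Theorem 2 (Reconstruction threshold).** *Fix $\ell\ge1$. There is $c_\ell>0$ such that, under Assumption 1, the following hold with high probability.*

- *(a) If $d\le c_\ell D_\ell(n)$, then $\mathrm{Dgm}_0,\dots,\mathrm{Dgm}_\ell$ determine $X$.*
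- *(b) If $d/D_\ell(n)\to\infty$, then these diagrams do not determine $X$. For every fixed $\varepsilon>0$, they expose no set of $\varepsilon n$ or more records.*
- *(c) If $d\le c_\ell\,n^{\ell/(\ell+1)}$, then the single curve $\beta_\ell-\beta_{\ell-1}$ determines $X$.*

*Part (c) holds over every coefficient field, as do parts (a) and (b) when $\ell=1$.*

In terms of the sample size, the thresholds for diagrams are as follows.

| Degrees released | Order of the threshold for $n$ |
|---|---|
| $0,1$ | $d^2$ |
| $0,1,2$ | $d^{3/2}/(\log d)^{1/2}$ |
| $0,\dots,\ell$ with $\ell\ge2$ | $d^{1+1/\ell}/(\log d)^{1/\ell}$ |

The proof shows that the diagrams contain on the order of $nD_\ell(n)$ distinct distances. The cloud has about $nd$ degrees of freedom. Unique reconstruction therefore holds within a constant factor of the point where a count of equations first permits it. Within the range of Assumption 1, it is the *larger* datasets that are disclosed.

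The logarithm for $\ell\ge2$ has a simple source. An entering edge lies in polynomially many $\ell$-simplices, and a single one with no coface is enough to record its length. For $\ell=1$ the only candidate is the edge itself.

### 4.3 Subsample averaging: a sharp threshold for every generic dataset

One degree-$0$ curve lists only the $n-1$ edge lengths of a minimum spanning tree. An average over subsamples retains the jumps of all the trees involved.

**Theorem 3 (Averaged degree-$0$ curve).** *Fix $d\ge2$ and $\varepsilon\in(0,1)$. Let $X\subset\mathbb R^d$ be any $n$-point cloud similar to a generic one, and let $m\ge2$. As $n\to\infty$, the following hold with high probability over the subsamples, uniformly in $X$.*

- *(a) If $m=o(n)$ and $R\ge(1+\varepsilon)\frac nm\log n$, then $\bar\beta_0$ determines $X$.*
- *(b) If $m=o(n)$ and $R\le(1-\varepsilon)\frac nm\log n$, then it does not.*
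- *(c) There is $C_d$ such that $\bar\beta_0$ determines $X$ whenever $m\le n/2$ and $R\ge C_d\frac nm\log n$.*

The obstruction in (b) is a record that is never drawn. To first order, the whole dataset is thus determined as soon as all of it has been used. No regularity is required: the data may contain distant clusters, outliers and many different scales. By (c), $O_d(\log n)$ half-samples suffice.

### 4.4 Normalisation and finite resolution

Min–max normalisation puts the values $0$ and $1$ in every coordinate, so its output is never generic. This does not obstruct reconstruction.

**Proposition 4 (Min–max normalisation).** *Let $d,n\ge2$. The coordinate-wise min–max normalisation of a generic cloud is similar to a generic cloud. Hence Theorem 3 applies to the normalised dataset when normalisation is done once, before subsampling.*

**Corollary 5 (Finite resolution).** *Under the hypotheses of Theorem 2(a), 2(c), 3(a) or 3(c), with high probability there are $C_X,h_X>0$ such that the following holds for $0<h\le h_X$. Let $X'$ be an $n$-point cloud whose released curve agrees with that of $X$ at all multiples of $h$. In the case of Theorem 2(a), assume instead that the diagrams are within bottleneck distance $h$. Then $X'$ is within $C_Xh$, record by record, of a congruent copy of $X$.*

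### 4.5 What the theory does not say

- We give no bound on $C_X$ or $h_X$, and hence no estimate of the resolution at which leakage becomes practical.
- Theorem 2(b) is not a privacy guarantee. It excludes exact recovery of many records, but not approximate recovery or membership inference.
- Theorem 2 identifies the order of the threshold. Its constant is not determined.

## 5 Related work

**Inverse problems for persistence.** The closest work is Beers et al. (2024). They introduced the critical graph, connected it with unlabelled global rigidity, and bounded the dimension of fibres by counting endpoints. We use both ideas and determine when they apply to random data. Solomon et al. (2022) prove inverse theorems from the diagrams of many small subsets, with the subsets labelled. Theorem 3 uses one averaged degree-$0$ curve and no labels, but it requires generic Euclidean data and lacks their uniform stability. Hiraoka et al. (2024) show that diagrams become unreliable for small samples in very high dimension, a regime at the opposite end from Theorem 2(a).

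**Rigidity.** Reconstruction from all unlabelled distances is due to Boutin & Kemper (2004), and its extension to globally rigid graphs to Gortler et al. (2019). Rigidity of Erdős–Rényi graphs is studied by Lew et al. (2023) and Peled & Peleg (2024). Lemma 9 adapts the method of rigid partitions and absorption of Krivelevich et al. (2025, 2026) to geometrically dependent edges, some of which are deleted. The idea that sampling vertices makes a union of connected subgraphs fault-tolerant comes from Dinitz & Krauthgamer (2011) and Guha et al. (2015). Theorem 3 combines a sharp form of it with Villányi's theorem.

**Random topology.** Face counts, maximal simplices and Garland's method are the tools of Kahle (2009, 2014) for random clique complexes. We use them to decide whether *individual edges* change the homology. High-dimensional geometric graphs were compared with Erdős–Rényi graphs by Devroye et al. (2011), and the expansion of their links was studied by Liu et al. (2023).

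**Privacy.** Reconstruction from aggregate statistics goes back to Dinur & Nissim (2003). Kang et al. (2024) analyse the sensitivity of persistence diagrams and construct a differentially private alternative.

## 6 Discussion and limitations

Finer grids, additional degrees and more subsamples are natural ways to improve a topological descriptor. Our theorems give regimes in which these refinements make the descriptor equivalent to the dataset up to isometry.

**Limitations.**

- (i) *Distributions.* Assumption 1 excludes unnormalised Gaussian records, whose norms fluctuate too much. Genericity excludes discrete attributes.
- (ii) *The pTopoFL pipeline.* That method uses $20$ thresholds and five subsamples, and it normalises each subsample separately. Our results do not cover this configuration.
- (iii) *Computation.* We give no polynomial-time decoder, and we report no experiments.
- (iv) *Coefficients.* For $\ell\ge2$, parts (a) and (b) of Theorem 2 rely on rational homology.
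- (v) *Constants.* The statements are asymptotic, and the value of $c_\ell$ produced by the proof is very small.

## 7 Conclusion

For thin-shell samples in the regime of Assumption 1, persistence in degrees $0$ and $1$ becomes a complete description of the data at sample size of order $d^2$. Rational persistence up to degree $\ell$ lowers the exponent to $1+1/\ell$. For generic data in fixed dimension $d\ge2$, an averaged degree-$0$ curve becomes complete at the coupon-collector threshold. Whether these reconstructions can be carried out efficiently, and at realistic precision, remains open.

## Broader Impact Statement

Two points matter for applications to sensitive data.

- *Non-injectivity is not evidence of anonymity.* A summary can be many-to-one in general and still identify the dataset at hand.
- *Resolution and repetition affect disclosure.* The number of thresholds, degrees and subsamples should be part of the privacy review of a topological release.

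## Appendix A. Proofs

Throughout, $L=\log n$.

### A.1 Auxiliary lemmas

In Sections A.1 and A.2, Assumption 1 holds and $\ell$ is fixed. A probability is *negligible* if it is smaller than every fixed negative power of $n$. We condition every radius on $|\rho-1|\le\delta$. This preserves independence and changes the law of the sample by $o(1)$ in total variation.

Choose $b$ with $b/\sqrt L\to\infty$ so slowly that $b^3=o(\sqrt d)$ and $b\delta\sqrt d\to0$. With $\bar\Phi$ the standard Gaussian upper tail, put
$$\gamma(x,y)=\sqrt d\,\big(1-\tfrac12\|x-y\|^2\big),\qquad w(x,y)=\bar\Phi(\gamma(x,y)).$$
The *weight* $w$ increases strictly with distance, so we use it as the scale. Let $\mathcal K_s$ be the clique complex of the pairs of weight at most $s$. A $j$-clique always has $j$ vertices. A set of points with norms in $[1-\delta,1+\delta]$ is *regular* if $|\gamma|\le b$ on all its pairs.

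**Lemma 6 (Nearly independent weights).** *Let $\{x_1,\dots,x_j\}$ be regular, with $j\le\ell+2$. Let $Z$ be a fresh record and $\eta=\bar\Phi(b)$. The vector $(w(Z,x_i))_{i\le j}$ has density $1+o(1)$ uniformly on $[\eta,1-\eta]^j$, and it lies outside this cube with negligible probability. In particular, for intervals $I_i\subseteq[0,1]$ of length at least $1/n$,*
$$\Pr\big(w(Z,x_i)\in I_i\text{ for all }i\big)=(1+o(1))\prod_i|I_i|.\tag{1}$$

*Proof.* Write $x_i=r_iu_i$ with $\|u_i\|=1$, $Z=\rho U$, and $g_i=\sqrt d\langle U,u_i\rangle$. Then
$$\gamma(Z,x_i)=\rho r_ig_i+\sqrt d\big(1-\tfrac12(\rho^2+r_i^2)\big)=g_i+O(\delta\sqrt d).$$
The same identity shows that the Gram matrix of the $u_i$ is $\Sigma=I+O(b/\sqrt d)$. The density of $g$ is
$$c_{d,j}(\det\Sigma)^{-1/2}\big(1-g^\top\Sigma^{-1}g/d\big)^{(d-j-2)/2},\qquad c_{d,j}\to(2\pi)^{-j/2}.$$
On $[-2b,2b]^j$, its logarithm differs from that of the standard Gaussian density by $o(1)+O(b^3/\sqrt d+b^4/d)=o(1)$.

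Given $\rho$, the map from $g$ to $\gamma$ is affine, has Jacobian $1+o(1)$, and moves points by $o(1/b)$. So the same density estimate holds for $\gamma$ on $[-b,b]^j$. Now apply $\bar\Phi$ to each coordinate. The tail claim follows from $\Pr(|g_i|\ge t)\le2e^{-t^2/2}$, and (1) follows because $\eta$ is negligible. ∎

We record three consequences.

- *Regularity.* The sample is regular except with negligible probability.
- *Grid scales.* Two given weights are within $n^{-5}$ of each other with probability $O(n^{-5})$. To see this, condition on all records except one that belongs to just one of the two pairs. With high probability, therefore, all gaps exceed $n^{-5}$. Every $\mathcal K_s$ then equals $\mathcal K_{s'}$ for a *grid scale* $s'\in n^{-5}\mathbb Z$ with $|s-s'|\le n^{-5}$.
- *Links.* For a set $\sigma$ of $j\le\ell$ records, let $\mathrm{lk}_s(\sigma)$ be the graph induced at scale $s$ on their common neighbours. If $s$ is deterministic and $ns^j\ge n^{\Omega(1)}$, then (1) and Chernoff's bound show that its number $M$ of vertices satisfies
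$$ns^j/2\le M\le2ns^j\tag{2}$$
except with negligible probability. Given $\sigma$ and the indices of these vertices, their positions are independent with law $\nu_{\sigma,s}$. This is the law of a record conditioned to have weight at most $s$ to every point of $\sigma$.

**Lemma 7 (Structure of links).** *Let $\sigma$ be a regular set of at most $\ell$ points, possibly empty, and let $s\ge1/n$. Draw $M\le n$ independent points from $\nu_{\sigma,s}$. Join those pairs whose weight lies in a given interval of length $\pi\ge1/n$ in $[0,1]$. Let $\mathbf A$ be the adjacency matrix, $J$ the all-ones matrix, and $\Delta=M\pi$.*

- *(a) For all $\varepsilon\in(0,1)$ and $a>0$ there is $C$ such that, if $\Delta\ge CL$, then with probability at least $1-n^{-a}$ all degrees lie in $(1\pm\varepsilon)\Delta$ and $\|\mathbf A-\pi J\|\le\varepsilon\Delta$.*
- *(b) If $M\ge n^{\Omega(1)}$ and $\Delta=O(L)$, then, except with negligible probability, there are at most $M\Delta+M^{2/3}$ edges and at least $Me^{-2\Delta}-M^{2/3}$ isolated vertices.*

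*Proof.* The conditioning event has probability at least $n^{-O(1)}$. Hence $\sigma$ and the new points together are regular except with negligible probability. Taking ratios in (1), a fresh point is adjacent to one given point with probability $(1+o(1))\pi$, and to two given points with probability $(1+o(1))\pi^2$, provided these form a regular set with $\sigma$.

(a) The degree bounds follow from Chernoff's inequality. Let $z_i\in\mathbb R^M$ have entries $\mathbf A_{ii'}-\pi$ for $i'<i$, and zeros elsewhere. If $\mathbf Z$ has rows $z_i$, then
$$\mathbf A-\pi J=\mathbf Z+\mathbf Z^\top-\pi I.$$
Given a regular past, the expectation of $z_iz_i^\top$ has diagonal entries at most $3\pi$ and off-diagonal entries $o(\pi^2)$. Its norm is at most $3\pi+o(M\pi^2)$.

Put $W_i=z_iz_i^\top$ if the past is regular and $\|z_i\|^2\le3\Delta$, and $W_i=0$ otherwise. When regularity and the degree bounds hold, $\sum_iW_i=\mathbf Z^\top\mathbf Z$. The conditional means of the $W_i$ sum to a matrix of norm $o(\Delta^2)$. The centred increments are bounded above by $B=3\Delta$. Since $W_i^2\preceq3\Delta W_i$, their predictable quadratic variation has norm at most $V=o(\Delta^3)$.

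By the matrix Freedman inequality (Tropp, 2011), their sum has an eigenvalue above $t$ with probability at most $M\exp\big(-t^2/(2V+2Bt/3)\big)$. For $t=\varepsilon^2\Delta^2/10$ this is at most $Me^{-\varepsilon^2\Delta/30}$. Outside these events $\|\mathbf Z\|\le\varepsilon\Delta/3$, which proves (a).

(b) The mean number of edges is at most $M\Delta$. The mean number of isolated vertices is at least $Me^{-2\Delta}-o(1)$. Except with negligible probability, the maximum degree is at most $L^2$.

On the set of configurations with this degree bound, both counts are $3L^2$-Lipschitz for the Hamming distance. Extend each to a $3L^2$-Lipschitz function of all configurations, with values in $[0,M^2]$. This changes its mean by $o(1)$. McDiarmid's inequality bounds the probability of a deviation $M^{2/3}/2$ by $2\exp(-M^{1/3}/(18L^4))$, which is negligible. ∎

**Lemma 8 (Vanishing of homology).** *There is $C_0$ such that, with high probability, the following holds for all $0\le j\le\ell$ and all $s$ with $ns^{j+1}\ge C_0L$. The $(j+1)$-skeleton of $\mathcal K_s$ has zero reduced rational homology in degree $j$. This remains true after deleting any one $(j+1)$-simplex.*

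*Proof.* After adjusting $C_0$, it suffices to treat grid scales. Apply (2) and Lemma 7(a), with $\varepsilon=1/(2\ell+6)$ and $a=\ell+6$, to every set of at most $j$ records. Here $\Delta\ge ns^{j+1}/2$, and the union bound has $O(n^{\ell+5})$ terms.

All these links are non-empty and have minimum degree at least $2$. So the skeleton is pure, before and after the deletion. The deletion removes at most one edge from the link of any $j$-clique. The normalised adjacency matrix of such a link is a rank-one matrix plus a matrix of norm at most
$$\frac{\varepsilon\Delta+1}{(1-\varepsilon)\Delta-1}<\frac1{\ell+1}.$$
Its second eigenvalue obeys the same bound, and in particular the link is connected. This settles $j=0$. For $j\ge1$, apply (G) with $D=j+1$. ∎

**Lemma 9 (Rigidity of a window of scales).** *Let $n^{-1+c}\le p\le n^{-c}$ for a fixed $c>0$, and let $\Gamma$ be the graph of pairs with weight in $(p,2p]$. Put $K=10^4$ and $k=\lfloor np/(40K)\rfloor$, and suppose that $d+1\le k$. Fix a partition of the indices into classes $V_1,\dots,V_{40k}$ whose sizes differ by at most one. With high probability, every graph $G$ obtained from $\Gamma$ by deleting edges subject to (i) and (ii) is globally rigid in $\mathbb R^d$.*

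- *(i) Each vertex loses at most $np/10$ edges.*
- *(ii) For $i\ne j$, at most $|V_i|/4$ vertices of $V_i$ lose an edge to $V_j$.*

*Proof.* Each class has size $(1+o(1))K/p$. With high probability, $\Gamma$ has the following properties.

- **(P1)** All degrees are at least $0.9np$, and $\|\mathbf A-pJ\|\le0.1np$.
- **(P2)** Every vertex has at most $0.1np$ neighbours in any union of $k$ classes.
- **(P3)** If $i\neq j$ and $V_j$ is split into two parts of size at least $|V_j|/20$, then at least half of $V_i$ has neighbours in both parts.

Property (P1) is Lemma 7(a) with $\sigma=\emptyset$. In (P2), given the vertex, the count is binomial with mean $(1+o(1))Kk=(1+o(1))np/40$. Each of the at most $n2^{40k}$ instances fails with probability at most $e^{-Kk}$.

For (P3), condition on regular positions of $V_j$. Let $N$ count the neighbours of a fresh record in one part. By (1),
$$\mathbb EN\ge(1-o(1))K/20,\qquad \mathbb E[N(N-1)]\le(1+o(1))(\mathbb EN)^2.$$
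Chebyshev's inequality gives $\Pr(N=0)\le20/K+o(1)$. The vertices of $V_i$ therefore miss one of the two parts independently, each with probability at most $41/K$. A union bound over splits gives failure probability at most $2^{|V_j|}2^{|V_i|}(41/K)^{|V_i|/2}$, which is negligible.

The rest of the proof is deterministic.

*Large components.* Consider the bipartite subgraph of $G$ between $V_i$ and $V_j$. By (P3) and (ii), for every split in (P3), at least a quarter of $V_i$ has $G$-neighbours in both parts.

Some component must then contain more than $19/20$ of $V_j$. Otherwise a union of components would give a split as in (P3) that no vertex crosses. Choosing one part of a split inside this component shows that the component also contains a quarter of $V_i$. By symmetry it coincides with the component containing more than $19/20$ of $V_i$. Call it $C_{ij}$.

Call a vertex of $V_i$ *central* if it is missed by at most $10k$ of the components $C_{ij}$. By counting, at least $4/5$ of each class is central. Two central vertices of $V_i$ lie together in at least $20k-1\ge d+1$ of these components. Each $C_{ij}$ contains central vertices of both classes.

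*Motions of central vertices.* Take $q_1,\dots,q_{40k}$ in general position in $\mathbb R^{d+1}$, and place all of $V_i$ at $q_i$. Let $v$ be an infinitesimal motion of $G$ at this placement. The quantity $\langle v_x,q_i-q_j\rangle$ is constant on $C_{ij}$. For fixed $i$, any $d+1$ of the vectors $q_i-q_j$ form a basis. So $v$ takes a single value on the central vertices of each class.

These values form an infinitesimal motion of the complete graph on the $q_i$, and hence come from an infinitesimal isometry. Subtract that isometry. The set $T=\{x:v_x\ne0\}$ now has size at most $n/5$.

*The remaining vertices.* Let $x\in T$. If $x$ had $G$-neighbours outside $T$ in $d+1$ classes other than its own, then $v_x=0$. Its $G$-neighbours outside $T$ therefore lie in at most $d+1\le k$ classes. By (P1), (P2) and (i), $x$ has at least $0.7np$ neighbours in $T$ in the graph $\Gamma$. Thus
$$0.7np|T|\le\mathbf 1_T^\top\mathbf A\mathbf 1_T\le p|T|^2+0.1np|T|\le0.3np|T|,$$
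so $T$ is empty. By (R1), $G$ is rigid in $\mathbb R^{d+1}$, and (R2) concludes the proof. ∎

### A.2 Proof of Theorem 2

Set $\theta=10^{-7}4^{-\ell}$ and $c_\ell=\theta^{1/(\ell+1)}/(80K)$. For each choice of $p$ below, the corresponding hypothesis on $d$ gives $d+1\le k$ in Lemma 9 for large $n$. Every positive finite jump location or endpoint of a competing cloud is one of its distances. By Proposition 1, it therefore suffices for (a) and (c) to find a globally rigid graph whose lengths all appear in the release.

**Part (c).** Take $p=(\theta/n)^{1/(\ell+1)}$. Let $\sigma$ be a set of $\ell$ records. By (2), its link at scale $2p$ has $M\le2^{\ell+1}np^\ell$ vertices. By Lemma 7(b), it has at most $2pM^2+M^{2/3}\le np^\ell/20$ edges. Links grow with the scale. So with high probability, for all such $\sigma$ and all $s\in[p,2p]$,
$$\mathrm{lk}_s(\sigma)\text{ has at least }np^\ell/2\text{ vertices and at most }np^\ell/20\text{ edges.}\tag{3}$$

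Let $e\in\Gamma$ have weight $s$. The simplices entering at scale $s$ are the cliques containing $e$. Let $f_i$ count those with $i$ vertices, and insert them in order of dimension.

Over any field, each $\ell$-simplex raises $\beta_\ell-\beta_{\ell-1}$ by exactly one. Each simplex of dimension $\ell\pm1$ lowers it by at most one, and the others leave it unchanged. The jump at $s$ is thus at least
$$f_{\ell+1}-f_{\ell+2}-f_\ell.\tag{4}$$

*Case $\ell\ge2$.* By (2) at scale $p$, the edge $e$ extends greedily to an $\ell$-clique. Sum over the $f_\ell\ge1$ such cliques. The total number of vertices in their links is $(\ell-1)f_{\ell+1}$, and the total number of edges is $\binom\ell2f_{\ell+2}$. By (3), $f_{\ell+2}\le f_{\ell+1}/10$ and $f_\ell=o(f_{\ell+1})$. So (4) is positive for every edge of $\Gamma$, and Lemma 9 applies with $G=\Gamma$.

*Case $\ell=1$.* Here $f_1=0$ and $f_2=1$, so (4) is positive when $e$ lies in no triangle. Obtain $G$ from $\Gamma$ by deleting the edges that lie in a triangle of $\mathcal K_{2p}$. The deleted edges at a vertex lead to non-isolated vertices of its link at scale $2p$. By (3) there are at most $np/10$ of them, which is condition (i).

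For (ii), reveal the records outside $V_i$, and then those of $V_i$ one at a time. Stop if regularity fails or a degree at scale $2p$ exceeds $4np$. This happens with negligible probability. Before stopping, at most $4np|V_j|$ revealed edges of $\mathcal K_{2p}$ meet $V_j$. By (1), the next record forms a triangle with one of them with conditional probability at most
$$4np|V_j|\cdot5p^2\le21K\theta<1/16.$$
By Chernoff's bound, at most $|V_i|/8$ records do so, except with negligible probability.

Repeat the argument with the order on $V_i$ reversed. A vertex of $V_i$ that shares a triangle with a vertex of $V_j$ is counted in at least one of the two orders. This gives (ii), and Lemma 9 applies.

**Part (a).** For $\ell=1$ this follows from (c). For $\ell\ge2$, take $p=(\theta L/n)^{1/(\ell+1)}$.

Consider the link of any $\ell$ records at a grid scale in $[p/2,3p]$. By (2), for large $n$,
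$$M\ge n^{1/(\ell+1)},\qquad \Delta\le2\cdot3^{\ell+1}\theta L\le\frac{L}{8(\ell+1)}.$$
Hence $Me^{-2\Delta}\ge M^{3/4}$. By Lemma 7(b), with high probability all these links have an isolated vertex. The same then holds at every scale in $(p,2p]$.

Let $e\in\Gamma$ have weight $s$. Extend it greedily to an $\ell$-clique $\sigma$, and choose an isolated vertex $y$ of $\mathrm{lk}_s(\sigma)$. The $\ell$-simplex $\tau=\sigma\cup\{y\}$ enters at scale $s$ and has no coface in $\mathcal K_s$.

Since $ns^\ell\gg L$, Lemma 8 with $j=\ell-1$ shows that $\partial\tau$ bounds a chain avoiding $\tau$. So some $\ell$-cycle contains $\tau$ with a non-zero coefficient. Because $\tau$ has no coface, every homologous cycle also contains $\tau$. This class does not come from an earlier scale, so $s$ is a birth in degree $\ell$. Every length of $\Gamma$ is therefore released, and Lemma 9 applies with $G=\Gamma$.

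**Part (b).** Let $E$ be the set of pairs whose distance is an endpoint in a degree at most $\ell$. We first show that $|E|/(nD_\ell(n))$ is bounded in probability.

For $\ell\ge2$, Lemma 8 shows that with high probability all such pairs have weight at most $s_0=(C_0L/n)^{1/(\ell+1)}$. By (1), the expected number of pairs of weight at most $s_0$ is $O(n^2s_0)=O(nD_\ell(n))$.

For $\ell=1$, call an edge *free* if it lies in no triangle when it enters. The free edges form the relative neighbourhood graph, whose relation to degree-$1$ persistence is known (Koyama et al., 2023). A non-free edge is homologous to a path of two older edges, so it causes neither a death in degree $0$ nor a birth in degree $1$. A free edge enters alone and causes exactly one such event. Hence, over any field, $|E|$ is at most twice the number of free edges.

Given regular endpoints with weight $s\ge1/n$, an edge is free with probability at most $e^{-ns^2/2}$, by (1). By Lemma 6, the expected number of free edges is at most
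$$n^2\Big(\frac1n+\int_0^1e^{-ns^2/2}\,ds\Big)+o(1)=O(n^{3/2}).$$

Since $D_\ell(n)=o(n)$ and $D_\ell(n)=o(d)$, with high probability $|E|=o(n\min\{n,d\})$.

Near $X$ the order of the distances is constant. Every nearby cloud with the same lengths on $E$ therefore has the same diagrams. As $X$ is generic, the Jacobian of these lengths has locally constant rank. The nearby clouds preserving them form a manifold of codimension at most $|E|$.

The distances within a set $Y$ of $y$ generic points have Jacobian rank $\binom y2$ if $y\le d+1$, and $dy-\binom{d+1}2$ otherwise. This rank is at least $y\min\{d,y-1\}/2$, which exceeds $|E|$ when $y\ge\varepsilon n$. Some distance within $Y$ thus has non-zero derivative along a curve in the manifold. After a small displacement, its original value is no longer the distance of any pair. The displaced cloud has the same diagrams and contains no congruent copy of $Y$. ∎

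### A.3 Proof of Theorem 3

Put $p=m/n$ and $k=d(d+1)$. Let $G$ be the graph on $X$ formed by the union of the minimum spanning trees of $S_1,\dots,S_R$. Each degree-$0$ curve is non-increasing and drops at the edge lengths of its tree. So every edge length of $G$ is a jump of $\bar\beta_0$. By (R3) and Proposition 1, parts (a) and (c) follow once $G$ is $k$-connected. Adding subsamples only adds edges, so we take $R$ as small as the hypothesis allows.

*A bound for one cut.* Suppose that $G-F$ is disconnected, with $|F|<k$. Let $A$ be a smallest component, $s=|A|$, and $\alpha=s/(n-|F|)\le1/2$. Trees are connected, so every subsample avoiding $F$ lies inside $A$ or is disjoint from $A$.

Fix $F$ and $A$, and condition on which subsamples avoid $F$. Say there are $R_F$ of them. They are independent uniform $m$-subsets of $X\setminus F$. Each lies on one side of the cut with probability at most
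$$\alpha^m+(1-\alpha)^m\le\big(\alpha^2+(1-\alpha)^2\big)^{m/2}\le e^{-m\alpha(1-\alpha)}.$$
Since $m\alpha\ge ps$, all of them do so with conditional probability at most
$$\exp\big(-R_F\,p\,s(1-\alpha)\big).\tag{5}$$

**Part (c).** For large $n$, a subsample avoids $F$ with probability at least $3^{-k}$. If $C_d$ is large, Chernoff's bound gives $R_F\ge3^{-k}R/2$ for all $F$ with high probability, and (5) is then at most $n^{-(k+2)s}$. There are at most $n^{k+s}$ pairs $(F,A)$ with $|A|=s$. The sum over $s\ge1$ is $O(1/n)$.

**Part (a).** The number of subsamples containing a given record is binomial with mean $(1+\varepsilon+o(1))L$. By Chernoff's bounds, there is $a=a(\varepsilon)>0$ such that with high probability all these numbers lie in $[aL,20L]$. As $p\to0$, this gives
$$R_F\ge R-20kL\ge(1+\varepsilon/2)L/p\quad\text{for every }F.$$
Let $s_0=\lceil4(k+1)/\varepsilon\rceil$. We distinguish three sizes of component.

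- *$\alpha>\varepsilon/8$.* Here (5) is at most $n^{-\varepsilon(n-k)/16}$, and there are at most $n^k2^n$ pairs $(F,A)$. The total tends to $0$.
- *$\alpha\le\varepsilon/8$ and $s\ge s_0$.* Here (5) is at most $n^{-(1+\varepsilon/4)s}$. The total is at most $\sum_{s\ge s_0}n^{k-\varepsilon s/4}=O(1/n)$.
- *$s<s_0$.* Put $a'=a/(2(s_0+k))$. Two given records share at least $a'L$ subsamples with probability at most $\big(eRp^2/(a'L)\big)^{a'L}\le n^{-3}$, because $Rp^2=o(L)$. With high probability no pair does. Take $x\in A$. Every subsample containing $x$ also contains a tree-neighbour of $x$, which lies in $A\cup F$. This gives $aL\le(s_0+k)a'L=aL/2$, a contradiction.

Hence $G$ is $k$-connected with high probability. All the events used depend only on the sampled indices, which gives uniformity in $X$.

**Part (b).** The expected number of records in no subsample is $n(1-p)^R\ge n^{\varepsilon-o(1)}$. One subsample misses two given records with probability at most $(1-p)^2$, so the corresponding indicators have non-positive covariances. By Chebyshev's inequality, with high probability some record is never drawn. It can be moved arbitrarily without changing $\bar\beta_0$. ∎

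### A.4 Proof of Proposition 4 and Corollary 5

*Proposition 4.* Let $Y=(y_i)$ be the normalised cloud. Its coordinate $a$ equals $0$ at a record $i_a$ and $1$ at a record $j_a$. The other $(n-2)d$ entries, which we call free, are algebraically independent: together with the $2d$ minima and ranges they generate the original coordinates.

Let $\Lambda$ be the affine space of clouds with these prescribed zeros and ones. Consider
$$\Psi(t,Q,c,Y')=tQY'+c\quad\text{on}\quad(0,\infty)\times SO(d)\times\mathbb R^d\times\Lambda.$$
We show that its differential at $(1,I,0,Y)$ is onto.

Put $v_a=y_{j_a}-y_{i_a}$, with coordinates $v_{ab}$, so that $v_{aa}=1$. Translations and variations in $\Lambda$ give all variations that preserve the $d$ widths $v_{aa}$. An infinitesimal similarity $\tau I+B$, with $B$ skew-symmetric, changes width $a$ by $\tau+\sum_bB_{ab}v_{ab}$. A vector $\lambda$ orthogonal to all these changes satisfies
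$$\sum_a\lambda_a=0,\qquad\lambda_av_{ab}=\lambda_bv_{ba}.$$
The first coordinates of the records are distinct, so $v_{b1}\ne0$. Hence $\lambda_b=\lambda_1v_{1b}/v_{b1}$ and $\lambda_1\sum_bv_{1b}/v_{b1}=0$.

If $\{i_b,j_b\}=\{i_1,j_1\}$, the $b$-th term of the sum is $1$. Otherwise it depends on a free entry of coordinate $b$, which occurs in no other term. The sum is thus either $d$ or a non-constant rational function of the free entries over $\mathbb Q$. In both cases it is non-zero at $Y$. So $\lambda=0$, and the differential is onto.

Now let $P$ be a non-zero rational polynomial in $nd$ variables. The image of $\Psi$ has interior, so $P\circ\Psi\not\equiv0$. Rational points are dense in $SO(d)$. Hence, for some rational $(t,Q,c)$, the map $Y'\mapsto P(tQY'+c)$ is a non-zero rational polynomial in the free entries, and it does not vanish at $Y$.

The analytic function $(t,Q,c)\mapsto P(tQY+c)$ is defined on a connected manifold and is not identically zero. It therefore vanishes only on a null set. There are countably many $P$, so $tQY+c$ is generic for almost every similarity. ∎

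*Corollary 5.* In each case the proof produced a globally rigid graph $G$ whose lengths are jumps of the released curve or endpoints of the released diagrams.

For curves, take $h$ smaller than every distance of $X$ and every gap between two such distances. The curve then takes different values at the two grid points surrounding each jump. So $X'$ has a distance in the same grid cell.

For diagrams, take $h$ smaller than half the length of the shortest interval. Every interval of $X$ is then matched to an interval of $X'$, with endpoints within $h$.

In both cases every edge length of $G$ is within $h$ of a distance of $X'$, and Proposition 1 applies. ∎
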